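\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\Esm}{\mathcal{E}_{\mathrm{sm}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator*{\argmax}{arg\,max}

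\title{\textbf{Retrieval by Low-Rank Attention in Long Contexts:\\[0.3em]
Optimal Head Counts, a Sharp Threshold,\\
and the Limiting Error Curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One attention head of full rank can retrieve, among $N$ keys in $\RR^d$, the key nearest to a query. How many heads of rank $r$ does an attention layer need for the same task? \citet{amsel2024} gave upper and lower bounds for two keys. Their bounds do not match, and they left longer contexts open. We solve this problem.

For $2\le r\le d/2$, large $d$ and small squared error $\varepsilon$, put $k=\varepsilon^{-2}\log N$. We prove that the logarithm of the optimal number of heads has order $k\log\frac{d+k}{r+k}$ when $k\le d$, and order $d\log(2k/d)$ otherwise. This holds for orthonormal keys and for up to $e^{d/16}$ independent uniform keys. For fixed $N$ we find the exact power of $d/r$.

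In long contexts we also find the constant in the exponent. With $N^{\alpha\log(d/(r+\log N))}$ heads, the optimal error converges to the tail at $\alpha$ of a probability law with an explicit Laplace transform, at each continuity point of that tail. The law has a \textbf{sharp threshold at $\alpha=1/2$}. Below it, no layer does asymptotically better than the zero output. Above it, ordinary softmax heads do.

The lower bounds allow arbitrary attention rules and unbounded weights. The upper bounds use a signed ensemble of random dot-product heads whose bias can be computed exactly.
\end{abstract}

%% ==========================================================
\section{Introduction}
%% ==========================================================

\subsection{Background and Motivation}

A Transformer layer \citep{vaswani2017} adds the outputs of $H$ heads. Each head compares queries with keys through a projection of rank $r$, usually much smaller than the embedding dimension $d$. It is a basic question how far a large number of heads can make up for a small rank.

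\citet{amsel2024} proposed nearest neighbor retrieval as the test case. Given unit vectors $x_1,\dots,x_N$ and a query $y$, the layer must output the $x_i$ closest to $y$. A single head of rank $d$ does this to any accuracy, for every $N$. For $N=2$ orthogonal keys and large $d$, they proved that squared error $\varepsilon$ requires $(d/r)^{\Omega(1/\varepsilon)}$ heads of rank $r$. For $r=1$ their lower bound has order $d^{1/(4\varepsilon)}$, and a random-feature argument gives roughly $d^{2/\varepsilon^2}$ as an upper bound. They left open the precise dependence on $d$, the case of independent keys, and all context lengths $N>2$. They also conjectured that low-rank constructions must depend unfavorably on $N$.

The dependence on $N$ is the main issue, because attention is used to search long contexts. At fixed accuracy, two keys cost only polynomially many heads. The two-key theory therefore does not say whether polynomially many heads suffice for a long context. We show that they do not, and we determine the number that does.

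\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{The Spectral Coverage Theorem (Theorem~\ref{thm:lower}).} Expand the target in spherical harmonics of the query. Capturing its components of degree at least $L$ takes about $\big(\frac{d+L}{r+L}\big)^L$ heads, for every context length and every rotation-invariant law of the keys.

\item \textbf{The Signed Ensemble Theorem (Theorem~\ref{thm:upper}).} Up to a factor $C^L$, the same number of ordinary softmax heads captures all components of degree at most $L$.

\item \textbf{The Head-Count Theorem (Theorem~\ref{thm:count}).} We determine the logarithm of the optimal number of heads up to absolute constants, jointly in $d,r,N,\varepsilon$. When $\varepsilon^{-2}\log N\le r$, that number is
\[
(d/r)^{\Theta(\varepsilon^{-2}\log N)}.
\]

\item \textbf{The Long-Context Scaling Law (Theorem~\ref{thm:law}).} We identify the limit of the optimal error as $N\to\infty$. Nontrivial retrieval begins at
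\[
H=N^{(1/2+o(1))\log(d/(r+\log N))}.
\]
For fixed $N$, the same analysis gives the head count up to a constant factor (Corollary~\ref{cor:fixed}).
\end{enumerate}

\subsection{Relation to Prior Work}

The closest work is \citet{amsel2024}. The target, the class of generalized heads, and the use of spherical harmonics for this problem are theirs. Their argument reduces two keys to the single vector $x_1-x_2$. We expand in the query alone, which allows any number of keys. To our knowledge, no earlier result gives the dependence on $N$, or matching bounds for any $N$. Our results concern one layer and do not address their conjecture on multilayer models.

The rank bottleneck was identified by \citet{bhojanapalli2020}, and \citet{sanford2023} proved related separations by communication complexity. Recent work treats the head complexity of Boolean functions \citep{rajaraman2026}, the feature rank of nonnegative kernel attention \citep{opazo2026}, and convex mixtures of rank-one heads on a fixed input \citep{raikova2026}. These papers study other targets or other models.

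Several of our tools are classical. Lower bounds by counting harmonics appear in \citet{daniely2017} and \citet{ghorbani2021}. Our upper bound uses the bias-variance-covariance decomposition of an ensemble \citep{ueda1996}, which \citet{fokoue2026} states for attention heads. We apply it to independently sampled members, as in Maurey's argument \citep{pisier1981}. Cancelling bias by signed combinations of smoothers is the generalized jackknife \citep{schucany1977}. Bounding spectral tails by surface area follows \citet{klivans2008}. The Laplace transform in our scaling law is the extremal concurrence probability \citep{dombry2018} of the law of \citet{husler1989}.

%% ==========================================================
\section{Setup: Retrieval by One Attention Layer}
%% ==========================================================

Throughout, $d\ge4$, $N\ge2$ and $1\le r<d$. The uniform probability measure on the unit sphere of $\RR^d$ is $\sigma$, and $\Phi$ is the standard normal distribution function. Unless stated otherwise, $c,C$ denote positive absolute constants that may change between occurrences.

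\subsection{The Target and the Two Classes of Layers}

\begin{assumption}[Keys and query]\label{ass:data}
The query $y\sim\sigma$ is independent of the key matrix $X=(x_1,\dots,x_N)\in\RR^{d\times N}$, whose columns are distinct unit vectors. Moreover:
\begin{enumerate}
\item[(a)] $RX$ has the same law as $X$ for every $R\in O(d)$.
\item[(b)] With probability at least $1/2$, $x_i\cdot x_j\le1/2$ for all $i\ne j$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout, although Sections~\ref{sec:lower} and~\ref{sec:upper} do not use (b). It holds for \emph{orthonormal keys}, meaning a uniformly random orthonormal $N$-frame. It also holds for \emph{independent keys}, meaning $N\le e^{d/16}$ independent draws from $\sigma$, because $\PP(x_1\cdot x_2>1/2)\le e^{-d/8}$.

For $w\neq0$, let $f(X,w)$ be the key that maximizes $x_i\cdot w$, with ties broken by index. By (a), a tie has probability zero for each fixed $w$. The function $f$ depends only on the direction of $w$, and $f(RX,Rw)=Rf(X,w)$.

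\begin{definition}[Layers of rank $r$]
A \emph{generalized layer} with $H$ heads is a map
\[
T(X,y)=\sum_{h=1}^H V_hX\phi_h(K_h^\top X,y),
\]
where $V_h\in\RR^{d\times d}$, $K_h\in\RR^{d\times r}$, and $\phi_h$ is any measurable map into the probability simplex of $\RR^N$. A \emph{softmax layer} is the special case
\[
T(X,y)=\sum_{h=1}^H c_hX\softmax(X^\top K_hQ_h^\top y),\qquad c_h\in\RR,\quad Q_h\in\RR^{d\times r}.
\]
Let $\Egen(H)\le\Esm(H)$ be the infima of $\EE|f(X,y)-T(X,y)|^2$ over the two classes.
\end{definition}

We write $\cE$ in statements that hold for both classes, and put
\[
H^*(\varepsilon)=\min\{H:\cE(H)\le\varepsilon\}.
\]
The weights may depend on $N$. The zero output has error $1$.

\subsection{The Harmonic Spectrum of the Target}

Let $\cH_\ell$ be the space of harmonic homogeneous polynomials of degree $\ell$, viewed in $L^2(\sigma)$. Its dimension is
$n_\ell=\binom{\ell+d-2}{\ell}+\binom{\ell+d-3}{\ell-1}$. Let $P_\ell$ be the associated Gegenbauer polynomial with $P_\ell(1)=1$, and put
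\[
\mu_\ell=\frac{\ell(\ell+d-2)}{d-1},\qquad
\Lambda_\ell=\Big(\frac{d+\ell}{r+\ell}\Big)^{\ell}.
\]
Since
\begin{equation}\label{eq:Lambda}
\log\Lambda_\ell=\int_r^d\frac{\ell}{t+\ell}\,dt,
\end{equation}
$\Lambda_\ell$ increases and $\ell^{-1}\log\Lambda_\ell$ decreases in the real variable $\ell>0$. We use the following standard facts \citep{atkinson2012}.

\begin{enumerate}
\item[(F1)] The $\cH_\ell$ are absolutely irreducible, pairwise inequivalent representations of $O(d)$. A bounded operator that commutes with $O(d)$ thus acts on each $\cH_\ell$ by a scalar, its \emph{multiplier}. For a rotation-invariant random step from $y$ to $y'$, the multiplier is $\EE P_\ell(y\cdot y')$.
\item[(F2)] On $[-1,1]$, $|P_\ell|\le1$ and $|P_\ell'|\le\mu_\ell$.
\item[(F3)] If $\xi=(t,z)\in\RR\times\RR^{d-1}$ and $u$ is a uniform unit vector in $\RR^{d-1}$, then $|\xi|^\ell P_\ell(t/|\xi|)=\EE_u(t+\mathrm{i}\,z\cdot u)^\ell$.
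\item[(F4)] Brownian motion $(B_t)$ on $SO(d)$, run at a suitable speed, moves each unit vector by a spherical Brownian motion. The step $y\mapsto B_ty$ has multipliers $e^{-t\mu_\ell}$.
\end{enumerate}

Let $f_\ell(X,\cdot)$ be the coordinatewise projection of $f(X,\cdot)$ onto $\cH_\ell$. The \emph{spectrum} of $f$ and its tail are
\[
\omega_\ell=\EE|f_\ell(X,y)|^2,\qquad W(L)=\sum_{\ell\ge L}\omega_\ell .
\]
Note that $W(0)=1$ and $f_\ell(RX,Rw)=Rf_\ell(X,w)$.

\begin{proposition}[Orthogonality of the coefficients]\label{prop:orth}
Let $(Y_{\ell,i})_{i\le n_\ell}$ be any orthonormal bases of the $\cH_\ell$, and put $g_{\ell,i}(X)=\int f(X,w)Y_{\ell,i}(w)\,d\sigma(w)$. The $g_{\ell,i}$ are pairwise orthogonal for the inner product $\EE\ip{\cdot}{\cdot}$, and $\EE|g_{\ell,i}|^2=\omega_\ell/n_\ell$. For unit vectors $w,w'$ at angle $\theta$,
\begin{equation}\label{eq:kappa}
\kappa(\theta)\coloneqq\EE\ip{f(X,w)}{f(X,w')}=\sum_{\ell\ge0}\omega_\ell P_\ell(\cos\theta).
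\end{equation}
\end{proposition}

\begin{proof}
The kernel $\EE\ip{f(X,w)}{f(X,w')}$ is rotation invariant. It is continuous because ties have probability zero. Its integral operator has matrix entries $\EE\ip{g_{\ell,i}}{g_{\ell',i'}}$. By (F1) the operator is scalar on each $\cH_\ell$, where its trace is $\omega_\ell$. The addition formula $\sum_iY_{\ell,i}(w)Y_{\ell,i}(w')=n_\ell P_\ell(w\cdot w')$ then gives \eqref{eq:kappa}.
\end{proof}

%% ==========================================================
\section{The Spectral Coverage Theorem}\label{sec:lower}
%% ==========================================================

We freeze the query given to a head and correlate its output with the correct answer to a second query $w$. As a function of $w$, each harmonic component of this correlation lies in a small space that does not depend on the frozen query.

\subsection{The Harmonics Reached by One Head}

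Let $p_j=\binom{j+r-1}{j}$ be the dimension of the homogeneous polynomials of degree $j$ in $r$ variables, with $p_{-1}=0$.

\begin{lemma}[Coverage of one head]\label{lem:one}
Fix $K\in\RR^{d\times r}$, $V\in\RR^{d\times d}$ and $\ell\ge1$. There is a subspace $\cV_\ell(K,V)\subseteq\cH_\ell$ of dimension at most $4rp_{\ell-1}$ that contains
\[
\psi(w)=\EE\ip{VX\phi(K^\top X)}{f_\ell(X,w)}
\]
for every bounded measurable $\phi:\RR^{r\times N}\to\RR^N$.
\end{lemma}

\begin{proof}
Choose an $r$-dimensional subspace $U$ containing the range of $K$. Write $w=(u,v)\in U\oplus U^\perp$ and split matrices into the corresponding blocks. We have $\psi(w)=\operatorname{tr}(V^\top M(w))$, where
\[
M(w)=\EE\big[f_\ell(X,w)\,(X\phi(K^\top X))^\top\big]
\]
is a matrix of homogeneous polynomials of degree $\ell$. If $R\in O(d)$ fixes $U$ pointwise, then $K^\top RX=K^\top X$. Replacing $X$ by $RX$ therefore gives $M(Rw)=RM(w)R^\top$.

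By the first fundamental theorem for the orthogonal group, an invariant polynomial in several vectors is a polynomial in their inner products \citep{weyl1939}. Apply it to $z^\top M(w)z'$ and the group $O(U^\perp)$. Since this polynomial is bilinear in $(z,z')$, we obtain
\[
M(w)=\begin{pmatrix}M_0&a\,v^\top\\ v\,b^\top&m_1I+m_2\,vv^\top\end{pmatrix},
\]
where the entries of $M_0,a,b,m_1,m_2$ are polynomials in $u$ and $|v|^2$. Modulo $|w|^2$ we may replace $|v|^2$ by $-|u|^2$. Hence, modulo $|w|^2$,
\[
\psi(w)\equiv q_0(u)+\sum_{j=1}^r q_j(u)(V_{12}v)_j+\sum_{j=1}^r\tilde q_j(u)(V_{21}^\top v)_j+\hat q(u)\,v^\top V_{22}v .
\]
Here $q_0$ is homogeneous of degree $\ell$, the $q_j,\tilde q_j$ of degree $\ell-1$, and $\hat q$ of degree $\ell-2$. The right side lies in a space that depends only on $U$ and $V$, of dimension at most
\[
p_\ell+2rp_{\ell-1}+p_{\ell-2}\le4rp_{\ell-1}.
\]
Every homogeneous polynomial of degree $\ell$ is uniquely an element of $\cH_\ell$ plus a multiple of $|w|^2$. Let $\cV_\ell(K,V)$ be the image of the above space under the resulting projection onto $\cH_\ell$. Since $\psi$ is harmonic, it belongs to this image.
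\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Spectral Coverage]\label{thm:lower}
For every integer $L\ge1$,
\[
\Egen(H)\ge W(L)\,(1-H/D)
\]
holds with $D=\frac1{4r}(1+L/d)^{d-r-1}$. If $r\le d/2$, it also holds with $D=\Lambda_L/(8L)$.
\end{theorem}

\begin{proof}
Fix a generalized layer $T$. For each $\ell\ge L$, choose the basis $(Y_{\ell,i})$ so that at least $n_\ell-4rHp_{\ell-1}$ of its elements are orthogonal to $\sum_h\cV_\ell(K_h,V_h)$. Call their indices \emph{missed}. For a missed index and every $y$, Lemma~\ref{lem:one} with $\phi=\phi_h(\cdot,y)$ gives $\EE_X\ip{T(X,y)}{g_{\ell,i}}=0$. By Proposition~\ref{prop:orth},
$\EE_X\ip{f(X,y)}{g_{\ell,i}}=(\omega_\ell/n_\ell)Y_{\ell,i}(y)$. Bessel's inequality yields
\[
\EE_X|f(X,y)-T(X,y)|^2\ge\sum_{(\ell,i)\text{ missed}}\frac{\omega_\ell}{n_\ell}Y_{\ell,i}(y)^2 .
\]
Integrate over $y$ and use $n_\ell\ge\binom{\ell+d-2}{\ell}$. The error is at least $\sum_{\ell\ge L}\omega_\ell(1-H/D_\ell)_+$, where
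\[
D_\ell=\frac{1}{4rp_{\ell-1}}\binom{\ell+d-2}{\ell}
=\frac{d-1}{4r\ell}\prod_{j=0}^{\ell-2}\frac{d+j}{r+j}.
\]
Since $p_{\ell-1}\le p_\ell$, we have $4rD_\ell\ge\prod_{i=r}^{d-2}(1+\ell/i)\ge(1+L/d)^{d-r-1}$ for $\ell\ge L$. This proves the first claim.

The inequality $D_{\ell+1}\ge D_\ell$ is equivalent to $\ell(d-r-1)\ge r-1$, which holds when $r\le d/2$. In that case $D_\ell\ge D_L\ge\Lambda_L/(8L)$ for $\ell\ge L$.
\end{proof}

\begin{remark}[The role of the context length]
Neither $N$ nor the size of the weights enters $D$. The context length acts only through the tail $W$.
\end{remark}

%% ==========================================================
\section{The Signed Ensemble Theorem}\label{sec:upper}
%% ==========================================================

A sharp head with score matrix $A$ returns $f(X,Ay)$, the correct answer to a distorted query. Averaging over a random $A$ smooths the target. We compute this smoothing exactly and undo it with signed weights.

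\subsection{Random Heads as Spectral Filters}

Let $\zeta$ be a finite signed measure on nonzero $d\times d$ matrices, with total variation $\|\zeta\|$. We say that $\zeta$ has multipliers $(m_\ell)$ if the operator $F\mapsto\int F(Ay/|Ay|)\,d\zeta(A)$ is bounded on $L^2(\sigma)$ and acts on each $\cH_\ell$ by $m_\ell$. We use the same term for the law of a random matrix. Multipliers of independent random matrices multiply when the matrices do.

\begin{lemma}[Bias and variance of a sampled ensemble]\label{lem:sample}
If $\zeta$ is carried by matrices of rank at most $r$ and has multipliers $(m_\ell)$, then
\[
\Esm(H)\le\sum_{\ell\ge0}(1-m_\ell)^2\omega_\ell+\frac{\|\zeta\|^2}{H}.
\]
\end{lemma}

\begin{proof}
Draw $A_1,\dots,A_H$ independently from $|\zeta|/\|\zeta\|$. Let $c_h=\pm\|\zeta\|/H$ carry the sign of $\zeta$ at $A_h$. For fixed $(X,y)$, the sum $\sum_hc_hf(X,A_hy)$ has mean $\int f(X,Ay)\,d\zeta(A)$. The covariances between its terms vanish and $|f|=1$, so its variance is at most $\|\zeta\|^2/H$. Averaged over $(X,y)$, its squared bias is $\sum_\ell(1-m_\ell)^2\omega_\ell$. Some realization of the $A_h$ therefore has error at most the stated bound.

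For that realization, $A_hy\ne0$ and there are no ties, almost surely. Thus $X\softmax(tX^\top A_hy)\to f(X,A_hy)$ boundedly and almost surely as $t\to\infty$. Finally, each $tA_h$ factors as $K_hQ_h^\top$.
\end{proof}

Write $\chi_s$ for the norm of a standard Gaussian vector in $\RR^s$.

\begin{lemma}[Multipliers of a Gaussian head]\label{lem:wishart}
Let $G\in\RR^{d\times s}$ have independent standard Gaussian entries, where $1\le s\le d$. The multipliers $\gamma_\ell=\gamma_\ell(s)$ of $GG^\top$ satisfy
\begin{equation}\label{eq:rec}
\gamma_0=1,\qquad\gamma_1=\frac{\EE\chi_s}{\EE\chi_{d+s-1}},\qquad
\gamma_{\ell+2}=\frac{s-1-\ell}{d+s-1+\ell}\,\gamma_\ell .
\end{equation}
In particular $|\gamma_{\ell+2}|\le|\gamma_\ell|$. If $\ell\equiv s\pmod 2$, then $\gamma_\ell\neq0$ and:
\begin{enumerate}
\item[(i)] if $r/2\le s\le r$, then $\gamma_\ell^{-2}\le400^\ell\Lambda_\ell$;
\item[(ii)] if $s\in\{1,2\}$ and $L\ge\max(\ell,d)$, then $|\gamma_\ell|^{-1}\le\binom{d+L}{L}^2$.
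\end{enumerate}
\end{lemma}

\begin{proof}
The law of $GG^\top$ is invariant under conjugation, so (F1) applies and we may take $y=e_1$. Let $q=G^\top e_1$. Then $\xi=GG^\top y/|q|$ equals $(|q|,z)$, where $z$ is standard Gaussian in $\RR^{d-1}$ and independent of $q$. The norm $|\xi|$ is the norm of the Gaussian vector $(q,z)$. It is therefore distributed as $\chi_{d+s-1}$ and independent of $\xi/|\xi|$. Taking expectations in (F3) gives
\[
\gamma_\ell\,\EE\chi_{d+s-1}^\ell=\EE(\chi_s+\mathrm{i}Z)^\ell=\EE\,\mathrm{He}_\ell(\chi_s),
\]
where $Z$ is an independent standard Gaussian and $\mathrm{He}_\ell$ is the monic Hermite polynomial.

Integration by parts gives $\EE[\chi_s^2p(\chi_s)-\chi_sp'(\chi_s)]=s\,\EE p(\chi_s)$ for every polynomial $p$. Also
$\mathrm{He}_{\ell+2}(t)=(t^2-1-\ell)\mathrm{He}_\ell(t)-t\,\mathrm{He}_\ell'(t)$. Hence
\[
\EE\,\mathrm{He}_{\ell+2}(\chi_s)=(s-1-\ell)\,\EE\,\mathrm{He}_\ell(\chi_s).
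\]
Together with $\EE\chi_n^{\ell+2}=(n+\ell)\EE\chi_n^\ell$, this proves \eqref{eq:rec}. H\"older's inequality gives $(\EE\chi_s)^2\ge(\EE\chi_s^2)^3/\EE\chi_s^4\ge s/3$, so $\gamma_1^2\ge s/(6d)$.

Now let $\ell=\iota+2m\equiv s\pmod2$, with $\iota\in\{0,1\}$. By \eqref{eq:rec}, $\gamma_\ell/\gamma_\iota$ is a product of $m$ fractions. Their numerators are distinct odd integers, so $\gamma_\ell\ne0$. Their denominators are at most $2(d+\ell)$.

(i) If $2\ell\le s$, every numerator is at least $s/2\ge(s+\ell)/3$. If $2\ell>s$ and $m\ge1$, then $s+\ell\le9m$. The $j$th smallest absolute value among distinct odd integers is at least $j/2$. So in this case the product of the numerators has absolute value at least
\[
m!/2^m\ge(m/2e)^m\ge((s+\ell)/50)^m .
\]
In all cases $|\gamma_\ell/\gamma_\iota|\ge(x/200)^m$, where $x=(r+\ell)/(d+\ell)$. Moreover $\gamma_1^2\ge r/(12d)\ge x/(12(\ell+1))$. Thus $\gamma_\ell^2\ge x^\ell/(200^\ell(\ell+1))\ge(x/400)^\ell$.

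(ii) The case $\ell=0$ is trivial. For $\ell\ge1$, put $\Pi=\prod_{j<\ell,\ j\text{ odd}}(1+d/j)\le\binom{d+L}{L}$. By \eqref{eq:rec}, $|\gamma_\ell|^{-1}$ equals $\Pi/\gamma_1$ when $s=1$, and $(\ell-1)\Pi$ when $s=2$. Both $1/\gamma_1\le\sqrt{6d}$ and $\ell-1$ are at most $d+L\le\binom{d+L}{L}$.
\end{proof}

\subsection{Cancelling the Bias}

Multiplying a score matrix by a rotation preserves its rank. Random rotations therefore supply further filters at no cost in rank.

\begin{lemma}[Geometric multipliers]\label{lem:rot}
For each $\rho\in(0,1)$ there is a random rotation $R_\rho$ with multipliers $\rho^\ell$.
\end{lemma}

\begin{proof}
Put $a=(d-2)/2$. The function $x\mapsto\rho^{\sqrt{(d-1)x+a^2}-a}$ is the Laplace transform of an inverse Gaussian random time $\tau$. Since $(d-1)\mu_\ell+a^2=(\ell+a)^2$, we have $\EE e^{-\tau\mu_\ell}=\rho^\ell$. Take $R_\rho=B_\tau$, with $\tau$ independent of the Brownian motion in (F4).
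\end{proof}

\begin{lemma}[Extrapolation weights]\label{lem:filter}
Let $L\ge1$, $\delta\in(0,1]$ and $t_0,\dots,t_L\in[-1,1]$. There are finitely many $\rho_j\in(0,1)$ and $b_j\in\RR$ with $\sum_j|b_j|\le C^L\delta^{-4}$ such that
\[
\sum_jb_j\rho_j^\ell=t_\ell\quad(\ell\le L),\qquad
\Big|\sum_jb_j\rho_j^\ell\Big|\le\delta\quad(\ell>L).
\]
\end{lemma}

\begin{proof}
Let $n=5L+\lceil\log_2(1/\delta)\rceil$ and $\rho_j=j/(22(n+1))$ for $1\le j\le n+1$. Let $l_j(\rho)=\sum_{\ell\le n}l_{j\ell}\rho^\ell$ be the Lagrange basis for these nodes, and put $b_j=\sum_{\ell\le L}t_\ell l_{j\ell}$. Interpolation is exact up to degree $n$. So $\sum_jb_j\rho_j^\ell$ equals $t_\ell$ for $\ell\le L$ and vanishes for $L<\ell\le n$.

On the complex circle $|\rho|=1/22$ we have
\[
|l_j(\rho)|\le\frac{(2n+2)^n}{(j-1)!\,(n+1-j)!}.
\]
These bounds sum to $4^n(n+1)^n/n!\le(4e)^n\le11^n$. Cauchy's estimate gives $\sum_j|l_{j\ell}|\le22^\ell11^n$. Hence $\sum_j|b_j|\le2\cdot22^L11^n\le C^L\delta^{-4}$. For $\ell>n$ we get
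$|\sum_jb_j\rho_j^\ell|\le2\cdot22^L11^n22^{-n-1}\le22^L2^{-n}\le\delta$.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}[Signed Ensemble]\label{thm:upper}
Let $r\ge2$. For all integers $L,H\ge1$ and all $\delta\in(0,1]$,
\begin{equation}\label{eq:up1}
\Esm(H)\le(1+\delta)^2\,W(L+1)+\frac{C^L\Lambda_L}{\delta^{8}H}.
\end{equation}
If $L\ge d$, then also
\begin{equation}\label{eq:up2}
\Esm(H)\le W(L+1)+\frac1H\binom{d+L}{L}^6 .
\end{equation}
\end{theorem}

\begin{proof}
We treat even and odd degrees separately. Fix $\iota\in\{0,1\}$, and choose $s\in\{r-1,r\}$ of parity $\iota$. Let $G$ and $\gamma_\ell$ be as in Lemma~\ref{lem:wishart}. Let $\gamma_*=|\gamma_{\ell_*}|$, where $\ell_*$ is the largest integer of parity $\iota$ not exceeding $L$. Among degrees of parity $\iota$, we have $|\gamma_\ell|\ge\gamma_*$ for $\ell\le L$ and $|\gamma_\ell|\le\gamma_*$ for $\ell>L$.

Apply Lemma~\ref{lem:filter} with $t_\ell=\gamma_*/\gamma_\ell$ for $\ell$ of parity $\iota$, and $t_\ell=0$ otherwise. With $R_{\rho_j}$ independent of $G$, define
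\[
\zeta_\iota=\frac1{2\gamma_*}\sum_jb_j\Big[\mathrm{Law}(R_{\rho_j}GG^\top)+(-1)^\iota\,\mathrm{Law}(-R_{\rho_j}GG^\top)\Big].
\]
The matrix $-I$ has multipliers $(-1)^\ell$. So the multiplier of $\zeta_\iota$ is $(\gamma_\ell/\gamma_*)\sum_jb_j\rho_j^\ell$ at degrees of parity $\iota$, and zero at the others. Thus $\zeta=\zeta_0+\zeta_1$ has $m_\ell=1$ for $\ell\le L$ and $|m_\ell|\le\delta$ for $\ell>L$. By Lemma~\ref{lem:wishart}(i), $\|\zeta\|^2\le C^L\delta^{-8}\Lambda_L$. Lemma~\ref{lem:sample} gives \eqref{eq:up1}.

For \eqref{eq:up2}, let $R$ be Haar distributed on $O(d)$ and let $\mathrm{ch}_\ell$ be the character of $\cH_\ell$. By Schur orthogonality, $\EE\,\mathrm{ch}_\ell(R)^2=1$, and $F\mapsto n_\ell\EE[\mathrm{ch}_\ell(R)F(R\,\cdot)]$ is the projection onto $\cH_\ell$. For each $\ell\le L$, choose $s\in\{1,2\}$ of the same parity as $\ell$. Weight the law of the independent pair $(R,G)$ by $n_\ell\,\mathrm{ch}_\ell(R)/\gamma_\ell(s)$, and push it forward by $(R,G)\mapsto RGG^\top$. The resulting measure has multiplier $1$ at degree $\ell$ and $0$ elsewhere. Its total variation is at most $n_\ell/|\gamma_\ell(s)|$.

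Let $\zeta$ be the sum of these measures over $\ell\le L$. Since $\sum_{\ell\le L}n_\ell\le\binom{d+L}{L}$, Lemma~\ref{lem:wishart}(ii) gives $\|\zeta\|\le\binom{d+L}{L}^3$. Apply Lemma~\ref{lem:sample} again.
\end{proof}

\begin{remark}[Rank one]\label{rem:rankone}
The condition $r\ge2$ is used only for even degrees. When $N=2$, the even part of $f(X,\cdot)$ is $(x_1+x_2)/2$, which one head with $K=0$ computes. So for $N=2$ and $r=1$, the right side of \eqref{eq:up1} bounds $\Esm(H+1)$.
\end{remark}

%% ==========================================================
\section{The Head-Count Theorem}
%% ==========================================================

Theorems~\ref{thm:lower} and~\ref{thm:upper} reduce the problem to the tail $W$. We now determine that tail up to absolute constants.

\subsection{The Tail of the Spectrum}

\begin{lemma}[Sensitivity to the query]\label{lem:lip}
For $\theta,\theta'\in[0,\pi]$, we have $|\kappa(\theta)-\kappa(\theta')|\le2|\theta-\theta'|\sqrt{(\log N)/\pi}$.
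\end{lemma}

\begin{proof}
Place three unit vectors on one great circle. Since $|f|=1$, it suffices to show that $\EE|f(X,w)-f(X,w')|\le2t\sqrt{(\log N)/\pi}$ for $w,w'$ at angle $t$. By invariance, we may condition on $X$ and take $w,w'$ to be the ends of a uniformly random arc of length $t$.

Almost surely, $f(X,\cdot)$ changes along this arc only when the arc crosses the normal cone of an edge $J$ of $\operatorname{conv}\{x_i\}$. The jump then has size $|J|$, the length of the edge. The arc meets the hyperplane orthogonal to $J$ with probability $t/\pi$, at a uniformly distributed unit vector of that hyperplane. So it crosses the cone with probability $(t/\pi)\operatorname{ext}(J)$, where $\operatorname{ext}(J)$ is the external angle at $J$.

The sum $\sum_J|J|\operatorname{ext}(J)$ is the first intrinsic volume of the polytope. By the mean width formula it equals $\sqrt{2\pi}\,\EE\max_ix_i\cdot g$, for $g$ standard Gaussian \citep[Chapters 4 and 5]{schneider2014}. This is at most $2\sqrt{\pi\log N}$. Summing the expected jumps proves the claim.
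\end{proof}

\begin{proposition}[Spectral tail]\label{prop:tail}
There is an absolute $c_0\in(0,1]$ such that for every $L\ge1$,
\[
c_0\min\Big\{1,\sqrt{(\log N)/\mu_L}\Big\}\le W(L)\le4\sqrt{(\log N)/\mu_L}.
\]
\end{proposition}

\begin{proof}
Put $\Omega(u)=\sum_{\ell:\,\mu_\ell\ge u}\omega_\ell$, so that $W(L)=\Omega(\mu_L)$.

\emph{Upper bound.} Let $\Theta$ be the angle between $y$ and $B_ty$. By (F4), $\EE(1-\cos\Theta)=1-e^{-t}\le t$. Since $1-\cos\Theta\ge2\Theta^2/\pi^2$, we get $\EE\Theta\le\pi\sqrt{t/2}$. By \eqref{eq:kappa} and Lemma~\ref{lem:lip},
\[
\sum_\ell\omega_\ell(1-e^{-t\mu_\ell})=1-\EE\kappa(\Theta)\le\sqrt{2\pi t\log N}.
\]
Taking $t=1/u$ gives $\Omega(u)\le4\sqrt{(\log N)/u}$ for all $u>0$. Consequently
\begin{equation}\label{eq:energy}
\sum_{\ell:\,\mu_\ell<u}\mu_\ell\omega_\ell\le\int_0^u\Omega(v)\,dv\le8\sqrt{u\log N}.
\end{equation}

\emph{Near ties are frequent.} Fix $X$ in the event of Assumption~\ref{ass:data}(b), so that $|x_i-x_j|\ge1$ for $i\ne j$. Let $g$ be standard Gaussian and $h(g)=\max_ix_i\cdot g$. Sudakov's inequality gives $\EE h\ge c\sqrt{\log N}$. Let $\mathcal C_i$ be the cone on which $x_i$ attains the maximum, and let $\operatorname{gap}(g)$ be the difference between the two largest scores. If $g\in\mathcal C_i$ and $\operatorname{gap}(g)>2t$, then $g-tx_i\in\mathcal C_i$. Therefore
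\begin{equation}\label{eq:gap}
\PP(\operatorname{gap}(g)>2t)\le\sum_i\PP(g\in\mathcal C_i+tx_i)=\EE e^{-th(g)-t^2/2}\le e^{-t\EE h}.
\end{equation}
The last step is Gaussian concentration for the $1$-Lipschitz function $h$.

\emph{Lower bound.} Let $g'=g+sz$, where $z$ is an independent standard Gaussian vector and $0<s\le1/\sqrt{\log N}$. Suppose that $\operatorname{gap}(g)\le s$, with best key $x_i$ and second-best key $x_j$. With conditional probability at least $\Phi(-1)$ we have $z\cdot(x_j-x_i)>1$. Then $x_i$ is not the best key for $g'$, and the output moves by at least $1$. By \eqref{eq:gap} and Assumption~\ref{ass:data}(b), for an absolute $c_1\in(0,1]$,
\[
\EE|f(X,g)-f(X,g')|^2\ge c_1s\sqrt{\log N}.
\]
Let $\Theta$ now be the angle between $g$ and $g'$. Their directions differ by at most $2s|z|/|g|$, so $\EE(1-\cos\Theta)\le2s^2d/(d-2)\le4s^2$. By \eqref{eq:kappa}, (F2) and \eqref{eq:energy},
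\[
\EE|f(X,g)-f(X,g')|^2=2\sum_\ell\omega_\ell\,\EE[1-P_\ell(\cos\Theta)]\le64s^2\sqrt{u\log N}+4\Omega(u).
\]
For $u\ge\log N$, choose $s=c_1/(128\sqrt u)$. The last two displays give $\Omega(u)\ge c_0\sqrt{(\log N)/u}$ with $c_0=c_1^2/1024$. For $u<\log N$, monotonicity gives $\Omega(u)\ge c_0$.
\end{proof}

\subsection{The Optimal Number of Heads}

\begin{theorem}[Head Count]\label{thm:count}
There are absolute constants $d_0,\varepsilon_0,c,C>0$ with the following property. Let $d\ge d_0$, $2\le r\le d/2$ and $0<\varepsilon\le\varepsilon_0$, and put $k=\varepsilon^{-2}\log N$. For both generalized and softmax layers,
\[
c\,\Psi(k)\le\log H^*(\varepsilon)\le C\,\Psi(k),\qquad
\Psi(k)=\begin{cases}k\log\dfrac{d+k}{r+k},&k\le d,\\[8pt] d\log(2k/d),&k>d.\end{cases}
\]
\end{theorem}

\begin{proof}
For $L\ge1$ we have $\mu_L\ge\max(L,L^2/d)$. Also $\mu_L\le2L$ if $L\le d$, and $\mu_L\le4L^2/d$ if $L\ge d$. For $t\le d$, the condition $r\le d/2$ gives $\Psi(t)=\log\Lambda_t\ge t\log(4/3)$.

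\emph{Upper bound.} If $k\le d$, take $L=\lceil1024k\rceil$. Proposition~\ref{prop:tail} gives $W(L+1)\le\varepsilon/8$. By \eqref{eq:up1} with $\delta=1$, we get $H^*\le\lceil2C^L\Lambda_L/\varepsilon\rceil$. By \eqref{eq:Lambda}, $\log\Lambda_L\le(L/k)\Psi(k)$. Both $L$ and $\log(1/\varepsilon)$ are $O(k)$, so $\log H^*\le C\Psi(k)$.

If $k>d$, take $L=\lceil32\sqrt{dk}\rceil$. Again $W(L+1)\le\varepsilon/8$, and \eqref{eq:up2} gives $H^*\le\lceil2\binom{d+L}{L}^6/\varepsilon\rceil$. Both $\log\binom{d+L}{L}\le d\log(e+eL/d)$ and $\log(1/\varepsilon)$ are $O(\Psi(k))$.

\emph{Lower bound.} Put $a=c_0^2/4$ and let $\varepsilon_0\le c_0/2$. If $\mu_L\le ak$, then $W(L)\ge2\varepsilon$, and Theorem~\ref{thm:lower} gives $H^*\ge D/2$.

First let $k'=\min(k,d)$ and $L=\lfloor ak'/2\rfloor$, so that $\mu_L\le ak$. By the choice of $d_0$ and $\varepsilon_0$, we may assume that $L$ exceeds any given absolute constant. Then
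\[
\log H^*\ge\log\Lambda_L-\log(16L)\ge\tfrac12\log\Lambda_L\ge\frac{L}{2k'}\Psi(k')\ge\frac a8\Psi(k').
\]
This proves the claim for $k\le C_1d$, for any fixed absolute $C_1$.

For $k>C_1d$, take $L=\lfloor\sqrt{akd}/2\rfloor$. If $C_1$ is large enough, then $L\ge d$, $\mu_L\le ak$ and $1+L/d\ge(2k/d)^{1/4}$. The first choice of $D$ in Theorem~\ref{thm:lower} gives
\[
\log H^*\ge\tfrac14(d/2-1)\log(2k/d)-\log(4d)\ge c\,\Psi(k).\qedhere
\]
\end{proof}

\begin{remark}[Separations at constant error]
Fix $\varepsilon\le\varepsilon_0$ and let $2\le r\le d^{0.9}$. A context of $N=d$ keys requires $d^{\Theta(\log d)}$ heads. A context of $\lfloor e^{d/16}\rfloor$ independent keys requires $e^{\Theta(d)}$ heads. One full-rank head suffices in both cases.
\end{remark}

%% ==========================================================
\section{The Long-Context Scaling Law}
%% ==========================================================

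The head counts in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $C^L$. On the logarithmic scale this factor is negligible when $d/(r+L)\to\infty$. We can therefore find the constant in the exponent by identifying the limit of the spectrum. In this section the keys are orthonormal or independent.

\subsection{The Limiting Spectrum}

Let $(Z_i,Z_i')_{i\le N}$ be independent pairs of standard Gaussians with correlation $\rho$, and put
\[
S_N(\rho)=\PP\big(\argmax_iZ_i=\argmax_iZ_i'\big).
\]

\begin{lemma}[Reduction to Gaussian scores]\label{lem:gauss}
Let $d\to\infty$ with $\log^3N=o(d)$, where $N$ may stay fixed. Fix $\lambda>0$ and put $\rho=e^{-\lambda/\log N}$. Then $\sum_\ell\omega_\ell\rho^\ell-S_N(\rho)\to0$.
\end{lemma}

\begin{proof}
Let $\theta=\arccos\rho$, which has order $1/\sqrt{\log N}$. By Lemma~\ref{lem:lip} and $|\kappa|\le1$,
\begin{equation}\label{eq:conc}
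\EE\kappa(\Theta)=\kappa(\theta)+o(1)\quad\text{whenever }\Theta/\theta\to1\text{ in probability}.
\end{equation}
Let $\Theta$ be the angle between $y$ and $R_\rho y$. Since $P_1(t)=t$ and $P_2(t)=(dt^2-1)/(d-1)$, the variable $\cos\Theta$ has mean $\rho$ and variance $(1-\rho^2)/d=o((1-\rho)^2)$. So \eqref{eq:conc} applies, and
\[
\sum_\ell\omega_\ell\rho^\ell=\EE\kappa(\Theta)=\kappa(\theta)+o(1).
\]
It remains to compare $\kappa(\theta)$ with $S_N(\rho)$.

\emph{Orthonormal keys.} Let $g,z$ be independent standard Gaussian vectors and $g'=g\cos\theta+z\sin\theta$. The scores $(x_i\cdot g,x_i\cdot g')_{i\le N}$ have the law of $(Z_i,Z_i')_{i\le N}$. So $\EE\kappa(\Theta')=S_N(\rho)$, where $\Theta'$ is the angle between $g$ and $g'$. Splitting $z$ into its parts along and orthogonal to $g$ shows that $\tan\Theta'/\tan\theta\to1$, and hence $\Theta'/\theta\to1$, in probability. Apply \eqref{eq:conc}.

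\emph{Independent keys.} Write $x_i=G_i/|G_i|$ with $G_i$ standard Gaussian. Fix unit vectors $w,w'$ at angle $\theta$, and take $Z_i=G_i\cdot w$ and $Z_i'=G_i\cdot w'$. Gaussian concentration and a union bound give $\max_i|\sqrt d/|G_i|-1|=O_P(\sqrt{(\log N)/d})$ and $\max_i|Z_i|=O_P(\sqrt{\log N})$. Thus
\[
\max_i|\sqrt d\,x_i\cdot w-Z_i|=O_P\big((\log N)/\sqrt d\big)=o_P\big(1/\sqrt{\log N}\big).
\]
By shifting the largest coordinate, the probability that the two largest $Z_i$ differ by more than $t$ equals $\EE e^{-t\max_iZ_i-t^2/2}$. By Jensen's inequality this is at least $e^{-t\sqrt{2\log N}-t^2/2}$. Hence the index selected by $w$ is $\argmax_iZ_i$ with probability tending to one. The same holds for $w'$ and $Z'$. Finally, $\max_{i\ne j}|x_i\cdot x_j|\to0$ in probability, so $\kappa(\theta)=S_N(\rho)+o(1)$.
\end{proof}

\begin{proposition}[Limiting spectrum]\label{prop:limit}
There is a probability measure $\nu$ on $[0,\infty)$ such that, for $\xi$ standard Gaussian and all $\lambda>0$,
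\begin{equation}\label{eq:nu}
\int e^{-\lambda t}\,d\nu(t)=S(\lambda)\coloneqq\EE\left[\frac1{\Phi(\xi)+e^{2\lambda-2\sqrt\lambda\,\xi}\,\Phi(2\sqrt\lambda-\xi)}\right].
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(i)] If $N\to\infty$ and $\log^3N=o(d)$, then the law $\nu_N$ that puts mass $\omega_\ell$ at $\ell/\log N$ converges weakly to $\nu$.
\item[(ii)] The least point of the support of $\nu$ is $1/2$, and it is not an atom.
\item[(iii)] $\nu((\alpha,\infty))\sim2/(\pi\sqrt\alpha)$ as $\alpha\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\rho=e^{-\lambda/\log N}$ and $N\to\infty$. Define $b>0$ by $b=N\Phi'(b)$, so that $b^2\sim2\log N$. Let $F_N$ be the joint distribution function of $U=b(Z_1-b)$ and $U'=b(Z_1'-b)$. Since $(1-\rho)\log N\to\lambda$, the theorem of \citet{husler1989} states that $F_N^N\to e^{-V}$, where
\[
V(u,v)=e^{-u}\,\Phi\Big(\sqrt\lambda+\frac{v-u}{2\sqrt\lambda}\Big)+e^{-v}\,\Phi\Big(\sqrt\lambda+\frac{u-v}{2\sqrt\lambda}\Big).
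\]
The convergence is uniform because the limit is a continuous distribution function.

We can write $U'=\rho U+\eta_N$, where $\eta_N=b\sqrt{1-\rho^2}\,\xi-(1-\rho)b^2$ and $\xi$ is independent of $U$. Then $\eta_N\to\eta=2\sqrt\lambda\,\xi-2\lambda$. The density of $U$ is $N^{-1}e^{-u-u^2/(2b^2)}$. By symmetry among the $N$ pairs,
\[
S_N(\rho)=\int_\RR e^{-u-u^2/(2b^2)}\,\EE\big[F_N(u,\rho u+\eta_N)^{N-1}\big]\,du .
\]
Replacing the second argument of $F_N$ by $+\infty$ bounds the integrand by the density of $b(\max_iZ_i-b)$. These densities converge pointwise to the Gumbel density, and all of them integrate to one. Generalized dominated convergence therefore gives
\[
S_N(\rho)\to\int_\RR e^{-u}\,\EE\exp\big(-e^{-u}V(0,\eta)\big)\,du=\EE\frac1{V(0,\eta)}=S(\lambda).
\]

Let $\xi'$ be an independent copy of $\xi$. The denominator in \eqref{eq:nu} equals $1+\EE_{\xi'}(e^{2\sqrt\lambda(\xi'-\xi)}-1)_+$. Dominated convergence gives
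\begin{equation}\label{eq:small}
1-S(\lambda)\sim2\sqrt\lambda\;\EE(\xi'-\xi)_+=2\sqrt{\lambda/\pi}\qquad(\lambda\downarrow0).
\end{equation}
By Lemma~\ref{lem:gauss}, the Laplace transforms of $\nu_N$ converge to $S$. Since $S(0+)=1$, the continuity theorem gives the existence of $\nu$ and (i). Karamata's Tauberian theorem says that $1-S(\lambda)\sim a\sqrt\lambda$ implies $\nu((\alpha,\infty))\sim a/\sqrt{\pi\alpha}$ \citep[Chapter XIII]{feller1971}. So \eqref{eq:small} gives (iii).

For (ii), split the expectation in \eqref{eq:nu} at $\xi=\sqrt\lambda$. Above this point the denominator lies in $[1/2,2]$. Below it, the integrand is at most $2e^{2\sqrt\lambda\xi-2\lambda}$, whose expectation over that range is $2\Phi(-\sqrt\lambda)$. Hence
\[
\tfrac12\Phi(-\sqrt\lambda)\le S(\lambda)\le4\Phi(-\sqrt\lambda).
\]
The least point of the support is $\lim_{\lambda\to\infty}-\lambda^{-1}\log S(\lambda)=1/2$. Its mass is $\lim_{\lambda\to\infty}e^{\lambda/2}S(\lambda)=0$.
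\end{proof}

\subsection{The Error Curve and Its Threshold}

\begin{theorem}[Long-Context Scaling Law]\label{thm:law}
Let the keys be orthonormal or independent. Let $N\to\infty$ with $\log^3N=o(d)$, $r\ge2$ and $r=o(d)$. Put $\beta=\log\frac{d}{r+\log N}$, and suppose that
\[
\frac{\log H}{\beta\log N}\to\alpha\in[0,\infty).
\]
Then
\[
\nu((\alpha,\infty))\le\liminf\Egen(H)\le\limsup\Esm(H)\le\nu([\alpha,\infty)).
\]
In particular, both optimal errors converge to $\nu((\alpha,\infty))$ whenever $\alpha$ is not an atom of $\nu$. They converge to $1$ if $\alpha\le1/2$, and their upper limits are less than $1$ if $\alpha>1/2$.
\end{theorem}

\begin{proof}
The hypotheses imply $\beta\to\infty$. Fix $a>0$ and let $L=\lceil a\log N\rceil$. Then $W(L)=\nu_N([a,\infty))$ and $\log\Lambda_L=L(\beta+O(1))$. So the logarithms of $\Lambda_L/(8L)$ and of $C^L\Lambda_L$ are both $(a+o(1))\beta\log N$.

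If $a>\alpha$, then $8LH/\Lambda_L\to0$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:limit}(i) give
\[
\liminf\Egen(H)\ge\liminf\nu_N([a,\infty))\ge\nu((a,\infty)).
\]
Let $a\downarrow\alpha$.

If $0<a<\alpha$, then $C^L\Lambda_L/H\to0$. For each fixed $\delta$, \eqref{eq:up1} gives
\[
\limsup\Esm(H)\le(1+\delta)^2\limsup\nu_N([a,\infty))\le(1+\delta)^2\nu([a,\infty)).
\]
Let $\delta\downarrow0$ and $a\uparrow\alpha$. When $\alpha=0$, the zero output gives the upper bound. The threshold statements follow from Proposition~\ref{prop:limit}(ii).
\end{proof}

\begin{remark}[Implications for architecture]
The usual choice $H=d/r$ has $\alpha=0$, and so does any fixed power of $d/r$. If $r\le d^{0.9}$, every polynomial in $d$ has $\alpha=0$. In the limit of Theorem~\ref{thm:law}, such layers do no better than the zero output. At the other end, Proposition~\ref{prop:limit}(iii) shows that the least $\alpha$ that achieves limiting error $\varepsilon$ is asymptotic to $4/(\pi^2\varepsilon^2)$ as $\varepsilon\to0$.
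\end{remark}

\begin{remark}[Value matrices of rank $r$]
Our softmax heads have value matrices $c_hI$. Each is a sum of $\lceil d/r\rceil$ matrices of rank at most $r$. Restricting the values to rank $r$ therefore multiplies the head count by at most $\lceil d/r\rceil$. The logarithm of this factor is $O(\Psi(k))$ in Theorem~\ref{thm:count} and $o(\beta\log N)$ in Theorem~\ref{thm:law}. Both theorems thus hold for standard heads, in which the query, key, value and output matrices all have rank at most $r$.
\end{remark}

\subsection{Fixed Context Length}

Let $a_\ell$ be the squared norm of the degree-$\ell$ Hermite component of the map $Z\mapsto e_{\argmax_iZ_i}\in\RR^N$. Then $\sum_\ell a_\ell=1$, and Mehler's formula gives $S_N(\rho)=\sum_\ell a_\ell\rho^\ell$. Put $A_N(L)=\sum_{\ell\ge L}a_\ell$.

\begin{corollary}[Exact exponent]\label{cor:fixed}
Fix $N\ge2$, $L\ge1$ and $\varepsilon$ with $A_N(L+1)<\varepsilon<A_N(L)$. For orthonormal or independent keys, all sufficiently large $d$, and all $2\le r\le d/2$,
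\[
H^*(\varepsilon)=\Theta\big((d/r)^L\big),
\]
with constants depending only on $N$ and $\varepsilon$. When $N=2$, this also holds for $r=1$, and $L\sim2/(\pi^3\varepsilon^2)$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gauss}, $\sum_\ell\omega_\ell\rho^\ell\to S_N(\rho)$ for each $\rho\in(0,1)$. Hence $\omega_\ell\to a_\ell$ and $W(j)\to A_N(j)$ for all fixed $\ell$ and $j$. Theorem~\ref{thm:lower} gives $H^*\ge(1-\varepsilon/W(L))\Lambda_L/(8L)$. For the upper bound, use \eqref{eq:up1} with $\delta$ such that $(1+\delta)^2A_N(L+1)<\varepsilon$, and use Remark~\ref{rem:rankone} when $r=1$. For fixed $L$, $\Lambda_L$ has order $(d/r)^L$.

Finally, $S_2(\rho)=\frac12+\frac1\pi\arcsin\rho$. So $a_{2m}=0$ for $m\ge1$, and
\[
a_{2m+1}=\frac{1}{\pi4^m(2m+1)}\binom{2m}{m}\sim\frac1{2(\pi m)^{3/2}}.
\]
Summing gives $A_2(L)\sim\sqrt{2/(\pi^3L)}$.
\end{proof}

%% ==========================================================
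\section{Discussion and Open Problems}
%% ==========================================================

\subsection{Summary}

In one attention layer, reaching harmonic degree $L\le d$ costs $\big(\frac{d+L}{r+L}\big)^L$ heads of rank $r$, up to a factor $C^L$. Retrieval among $N$ keys has its spectrum at degrees of order $\log N$, beginning at $\frac12\log N$ in the long-context limit. These two facts give the head count, the threshold and the limiting error curve. They also show that arbitrary attention rules on rank-$r$ keys have the same scaling law as dot-product softmax heads.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Extreme ranks.} Our matching bounds exclude $r=1$ when $N>2$, and they exclude $r>d/2$. Theorem~\ref{thm:lower} still gives lower bounds in both cases.

\item \textbf{The limiting law.} We know $\nu$ through its Laplace transform. We have not shown that it has a density, or ruled out atoms above $1/2$.

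\item \textbf{Proportional rank.} When $d/r$ is bounded, Theorem~\ref{thm:count} gives $H^*=N^{\Theta(1/\varepsilon^2)}$ for $\varepsilon^{-2}\log N\le d$. The factor $C^L$ then matters, and the exact exponent is unknown.

\item \textbf{Training.} The optimal ensembles rely on cancellation between heads with weights of both signs. We do not know whether gradient methods find them with a comparable number of heads.
\end{enumerate}

\end{document}
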